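# The Height of the Response Ladder: Sharp Worst-Case Rates for Certifying the Behavioral Maxmin

Claude

*Autonomous unpublished manuscript*

## Abstract

The payoff that an imperfect-recall player can guarantee against a perfect-recall adversary can be bounded from above by a *response map*, a polynomial rule that answers each of her strategies with a plan of the adversary. These bounds were known to converge, in an iterated limit and without a rate. We determine their worst-case error up to absolute constants. Consider games with payoffs in $[-1,1]$ in which the player has at most $n$ variables and at most $D$ decisions on a path, where $n\ge6$ and $D\ge2$. Handelman maps of degree $r$ have worst-case error $\Theta(\min\{1,Dn/r\})$. A linear program at the lowest admissible level attains this order, and no higher level improves it. Sum-of-squares maps have worst-case error $\Theta(\min\{1,Dn^2/r^2\})$, and no polynomial map improves that order. The upper bounds do not depend on the size of the adversary's tree. The lower bounds use an adversary with exponentially many actions in $n$ and, for the factor $D$, an absentminded player. Rational maps converge geometrically on every fixed game, beyond a game-dependent threshold. On one game with three binary information sets, the three errors are $\Theta(1/r)$, $\Theta(1/r^2)$ and $e^{-\Theta(r)}$.

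## 1 Introduction

A player in an abstracted poker game and a team without communication share a difficulty: they act without remembering everything that led to the current decision. The most such a player can guarantee is her behavioral maxmin $v^\star$. Any strategy gives a lower bound on $v^\star$. Upper bounds are harder, because the player's problem is not convex and no single plan of the adversary need hold her to $v^\star$.

Anonymous (2027) obtains upper bounds by letting the adversary's plan depend polynomially on the player's strategy. The resulting convex program has a response degree $r$ and a level $d$. Its convergence theorem (Proposition 1 there) says that the bound tends to $v^\star$ when first $d$ and then $r$ go to infinity. It leaves open how large either must be, whether the answer grows with the adversary, and whether another class of maps would do better.

This paper answers these questions. The upper bounds view a response map as an experiment. The adversary takes noisy measurements of the player's strategy and best responds to her posterior mean. This cancels the first-order error, so she pays for the posterior variance and not for the standard deviation. The lower bounds limit the information that any map of degree $r$ can extract.

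The paper makes three contributions.

- We show that, for payoffs in $[-1,1]$, the existing certificate has error $O(Dn/r)$ at every admissible level. Sum-of-squares maps reduce this to $O(Dn^2/r^2)$. The constants are absolute (Theorem 1).
- We show that both bounds are tight in the worst case, jointly in $n\ge6$, $D\ge2$ and $r$. The second is tight against all polynomial response maps, however their positivity is certified (Theorem 3).
- We show that a denominator makes convergence geometric on each fixed game, and that on a small team game it can be no faster (Theorems 2 and 4).

## 2 Related Work

**Imperfect recall and response maps.** Gimbert et al. (2020) connect imperfect recall to polynomial optimization, and Zheng et al. (2026) develop moment hierarchies for single-player problems and for Nash equilibria. The certificate studied here is due to Anonymous (2027) and descends from the polynomial policies of Bertsimas et al. (2011). Laraki & Lasserre (2012) and Bach (2023) prove convergence of other hierarchies for polynomial min–max problems. Bach lists an explicit rate as an open question.

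**Degree bounds.** For minimizing one polynomial on a simplex, de Klerk et al. (2006) obtain the rate $1/r$ with linear programs and Slot (2022) obtains $1/r^2$ with sums of squares. For a fixed Archimedean constraint system, Zhao & Gan (2026) prove, and Blomenhofer et al. (2026) announce with formal verification, the optimal rate $(\log r)^4/r^2$. The latter also obtain $r^{-2}$ when the Łojasiewicz exponent is one, and $r^{-4}$ under linear independence of the active constraints.

These general results can be applied to a joint program in the player's strategy and the adversary's dual variables. The multipliers then depend on the dual variables, so they are not response maps, and the constants depend on the game in an unspecified way. Our bounds hold for the restricted multipliers and have the optimal dependence on $n$ and $D$. Theorem 3 also shows that the rate $r^{-4}$ does not extend to response maps.

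**Conditioning and kernels.** Conditioning a pseudo-distribution while a potential decreases is the method of Barak et al. (2011). Entropy arguments of this kind typically give $r^{-1/2}$, as in the constrained de Finetti theorem of Zeiss et al. (2026). We use a Hellinger variance as the potential and choose the measurements adaptively. Our first measurement compares sampling with and without replacement, following Diaconis & Freedman (1980). Our second uses squared spherical kernels, following Fang & Fawzi (2021).

**Denominators.** Zhao & Gan (2026) use the approximation of Newman (1964) to remove products of constraints from a Positivstellensatz identity. Theorem 2 adapts that idea to response maps. The game in Theorem 4 is a symmetric form of the triple $a,b,-ab$, a classical obstruction to representations without products (see Jacobi & Prestel, 2001). Our contribution there is the quantitative bound.

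## 3 Response Maps and Their Cones

**The game.** We consider a finite zero-sum extensive-form game with chance moves and payoffs in $[-M,M]$, $M>0$. The maximizing player has information sets $j\in J$ with $n_j\ge2$ actions each, and $n=\sum_jn_j$. She makes at most $D\ge1$ decisions on a path. She may be *absentminded*, meaning that a path may visit an information set repeatedly. Her behavioral strategies $x=(x_j)$ form a product of simplices $\Delta$.

The adversary has perfect recall. Her sequence-form plans form the polytope $\mathcal Y=\{y\in\mathbb R^S:y\ge0,\ Ey=e\}$, with $y_\emptyset=1$ (Koller et al., 1996). A pair $(x,y)$ induces a distribution on leaves,
$$P_{x,y}(h)=\pi_c(h)\,y_{s(h)}\,x^{\alpha(h)},\qquad|\alpha(h)|\le D.$$
Here $\pi_c(h)$ is the chance probability, $s(h)$ is the adversary's sequence, and $\alpha(h)$ counts the player's actions on the path. The expected payoff $u(x,y)$ is linear in $y$, and
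$$v^\star=\max_{x\in\Delta}\min_{y\in\mathcal Y}u(x,y).$$

**Two cones.** Polynomials are regarded as functions on $\Delta$, and $\mathcal P_k$ denotes those of degree at most $k$. The Handelman cone $\mathcal H_k$ consists of the nonnegative combinations of monomials $x^\beta$ with $|\beta|\le k$. The preordering $\mathcal T_k\supseteq\mathcal H_k$ consists of the sums of terms $x^\beta q^2$ with $|\beta|+2\deg q\le k$.

Write $\mathcal K$ for either family. Then $\mathcal K_k\mathcal K_l\subseteq\mathcal K_{k+l}$. Telescoping gives $1\pm x^\beta\in\mathcal H_{|\beta|}$, so $1$ is interior to $\mathcal K_k$ in $\mathcal P_k$. Summing over leaves gives
$$M-u(\cdot,y)\in\mathcal H_D\qquad(y\in\mathcal Y).\tag{1}$$

**Definition 1 (Certificates).** A *polynomial response map* of degree $r$ is a $\tau\in\mathcal P_r^S$ with $\tau(\Delta)\subseteq\mathcal Y$. It is a *$\mathcal K$-map* if its entries lie in $\mathcal K_r$. Set
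$$v_r^{\mathcal K}=\inf\{v:\ v-u(x,\tau(x))\in\mathcal K_{r+D}\text{ for some }\mathcal K\text{-map }\tau\text{ of degree }r\}.$$

Every response map satisfies $\max_xu(x,\tau(x))\ge v^\star$, so $v_r^{\mathcal K}\ge v^\star$. Computing $v_r^{\mathcal H}$ is a linear program. Computing $v_r^{\mathcal T}$ is a semidefinite program whose blocks involve only $x$, with one family of blocks for each adversary sequence.

**The existing certificate.** Given a candidate strategy of value $\hat v$, the program $(C_{d,r})$ of Anonymous (2027) minimizes $\varepsilon$ over $\mathcal H$-maps of degree $r$. It requires $\hat v+\varepsilon-u(x,\tau(x))$ to lie in a cone of nonnegative polynomials that contains $\mathcal H_{2d}$, where $2d\ge r+D$. At every such level its optimum $\varepsilon_{d,r}$ therefore satisfies
$$\inf_{\mathcal H\text{-maps }\tau\text{ of degree }r}\ \max_xu(x,\tau(x))\ \le\ \hat v+\varepsilon_{d,r}\ \le\ v_r^{\mathcal H}.\tag{2}$$

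## 4 The Rate of the Ladder

**Theorem 1 (Rate).** *For every game and every $r\ge1$,*
$$v_r^{\mathcal H}-v^\star\le M\min\Big\{2,\ C_1\frac{Dn}{r}\Big\},\qquad v_r^{\mathcal T}-v^\star\le M\min\Big\{2,\ C_2\frac{Dn^2}{r^2}\Big\},$$
*with $C_1=3072$ and $C_2=491520$. In particular, at every level with $2d\ge r+D$,*
$$0\le\varepsilon_{d,r}-(v^\star-\hat v)\le C_1MDn/r.$$

The iterated limit thus becomes a single limit, and the certificate bounds the solver's loss $v^\star-\hat v$ from both sides. We have not optimized the constants.

**States and probes.** A *state* of degree $k$ is a linear functional $\ell$ on $\mathcal P_k$ that is nonnegative on $\mathcal K_k$ and has $\ell(1)=1$.

A *probe* of cost $k_j$ at information set $j$ is a family of polynomials $\kappa_o(x_j)\in\mathcal K_{k_j}$ with $\sum_o\kappa_o=1$. Each outcome $o$ carries an estimate $z_o$ in the simplex of $j$. Applied to a state $\ell$ of degree $k\ge k_j$, the probe returns $o$ with probability $\ell(\kappa_o)$ and leaves the state
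$$\ell_o(p)=\ell(\kappa_op)/\ell(\kappa_o),$$
of degree $k-k_j$. If $\ell(\kappa_o)=0$, then $\ell(\kappa_op)=0$ for all $p\in\mathcal P_{k-k_j}$, because $1$ is interior to the cone. Hence $\mathbb E\,\ell_o=\ell$ on $\mathcal P_{k-k_j}$.

We allow a continuum of outcomes, in which case sums are integrals. In finite dimension, the integral of a function with values in a convex cone lies in that cone. Ties are always broken by least index, so all choices below are measurable.

Fix one probe per information set and let $K=\sum_jk_j$. Applying each probe once to $\ell$ produces a random strategy $z\in\Delta$, whose law we denote by $\nu_\ell$. With square roots taken entrywise, define
$$\Phi_j(\ell)=\min_c\ \mathbb E_{\nu_\ell}\|\sqrt{z_j}-c\|_2^2 .$$
This is a minimum of linear functions of $\ell$, so it is concave. Therefore no probe increases any $\Phi_j$ in expectation.

**Definition 2 (Accuracy).** The system of probes has *cost* $K$ and *accuracy* $\eta$ if the following hold.

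- **(P1)** Applying probe $j$ to any state of degree at least $2k_j$ gives $\mathbb E\,\Phi_j(\ell_o)\le\eta$.
- **(P2)** For every state of degree at least $K+D$ and every pure plan $y$, we have $\|\ell(P_{x,y})-\mathbb E_{\nu_\ell}P_{z,y}\|_1\le8D\eta$.

In (P2), $\ell$ is applied to the probability of each leaf.

**Lemma 1 (Probes).** *(i) For every integer $t\ge D$, the cones $\mathcal H$ admit a system of cost $tn$ and accuracy $3/t$. (ii) For every integer $t\ge1$, the cones $\mathcal T$ admit a system of cost $2tn$ and accuracy $15/t^2$.*

**Lemma 2 (Rounding to the mean).** *Let $z$ be a random point of $\Delta$ with mean $\bar z$, and suppose that $\mathbb E\|\sqrt{z_j}-\mathbb E\sqrt{z_j}\|_2^2\le\Phi$ for every $j$. Then every $y\in\mathcal Y$ satisfies*
$$\|\mathbb EP_{z,y}-P_{\bar z,y}\|_1\le40D\Phi.$$

Both lemmas are proved in Appendix A. Lemma 2 needs all the variances to be small at once. Adaptive probing achieves this without the factor $\log|J|$ that a union bound would cost.

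**Proposition 1 (From probes to certificates).** *If $\mathcal K$ admits a system of cost $K$ and accuracy $\eta$, then $v_r^{\mathcal K}\le v^\star+128MD\eta$ for all $r\ge4K$.*

*Proof.* **Separation.** The polynomials $u(x,\tau(x))+p$, with $\tau$ a $\mathcal K$-map of degree $r$ and $p\in\mathcal K_{r+D}$, form a convex set. Suppose that a constant $v$ lies outside it. A nonzero separating functional is nonnegative on $\mathcal K_{r+D}$, and hence positive at $1$. After normalization it is a state $\ell$ of degree $r+D$ with
$$v\le\ell\big(u(x,\tau(x))\big)\quad\text{for every }\mathcal K\text{-map }\tau\text{ of degree }r.\tag{3}$$
It suffices to find a map for which the right side is at most $v^\star+128MD\eta$.

**Adaptive probing.** Apply every probe once to $\ell$, and call the result $\ell^0$. Let $\Psi=\sum_jk_j\Phi_j$. By (P1) and concavity, $\mathbb E\Psi(\ell^0)\le K\eta$.

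Starting from $c_0=0$, repeat the following step while $c_i<K$. Choose $j_i$ to maximize $\Phi_j(\ell^i)$, apply probe $j_i$ to obtain $\ell^{i+1}$, and set $c_{i+1}=c_i+k_{j_i}$. Let $T$ be the number of steps. Then $c_T<2K$. The states $\ell^i$ with $i<T$ have degree at least $2K+D$, and $\ell^T$ has degree at least $K+D$. By (P1) and concavity again,
$$\mathbb E[\Psi(\ell^{i+1})\mid\text{past}]\le\Psi(\ell^i)-k_{j_i}\big(\Phi_{j_i}(\ell^i)-\eta\big).$$
Since $\Psi\ge0$, summing gives
$$\mathbb E\sum_{i<T}k_{j_i}\max_j\Phi_j(\ell^i)\le K\eta+\eta\,\mathbb Ec_T\le3K\eta.$$

For $b\in\{0,\dots,K-1\}$, let $T_b$ be the index $i$ with $c_i\le b<c_{i+1}$. This is a stopping time, because $c_{i+1}$ is known before probe $j_i$ is applied. Each $i$ equals $T_b$ for at most $k_{j_i}$ values of $b$. Hence some $b$ satisfies
$$\mathbb E\max_j\Phi_j(\ell^{T_b})\le3\eta.$$

**The map.** Stop the procedure at $T_b$, or at once if an outcome of probability zero occurs. For a complete transcript $\rho$, let $\kappa_\rho$ be the product of its probe polynomials. Then $\kappa_\rho\in\mathcal K_{2K}$ and $\sum_\rho\kappa_\rho=1$.

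If $\ell(\kappa_\rho)>0$, let $\ell_\rho$ be the final state, $\bar z_\rho$ the mean of $\nu_{\ell_\rho}$, and $y_\rho$ a pure best response to $\bar z_\rho$. Otherwise let $y_\rho$ be a fixed plan. Then $\tau=\sum_\rho\kappa_\rho y_\rho$ is a $\mathcal K$-map of degree at most $2K$. By (P2) and Lemma 2,
$$\ell\big(u(x,\tau(x))\big)=\mathbb E\,\ell_\rho\big(u(x,y_\rho)\big)\le\mathbb E\Big[u(\bar z_\rho,y_\rho)+8MD\eta+40MD\max_j\Phi_j(\ell_\rho)\Big].$$
Since $u(\bar z_\rho,y_\rho)\le v^\star$, the right side is at most $v^\star+128MD\eta$. □

*Proof of Theorem 1.* The bound $2M$ follows from (1) and $v^\star\ge-M$.

For $\mathcal H$, let $t=\lfloor r/(4n)\rfloor$. If $t\ge D$, then $t\ge r/(8n)$, and Lemma 1(i) with Proposition 1 gives the claim. Otherwise $r<4nD$ and the bound $2M$ suffices.

For $\mathcal T$, let $t=\lfloor r/(8n)\rfloor$. If $t\ge1$, then $t\ge r/(16n)$ and we use Lemma 1(ii). Otherwise $r<8n$ and $2M$ again suffices. The last assertion follows from (2). □

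## 5 Rational Response Maps

The adversary's constraints remain linear when a common denominator is allowed. Let $v_r^{\mathcal R}$ be the infimum of the numbers $v$ for which some $p\in\mathcal T_r^S$ satisfies
$$Ep=p_\emptyset e,\qquad v\,p_\emptyset-u(x,p(x))-1\in\mathcal T_{r+D}.\tag{4}$$
For fixed $v$, this is a semidefinite feasibility problem.

It is also sound. If $p_\emptyset(x)=0$, the flow constraints force $p(x)=0$, which contradicts the second condition. So $p/p_\emptyset$ maps $\Delta$ into $\mathcal Y$ and holds the player below $v$.

**Theorem 2 (Geometric convergence).** *Suppose that the adversary has $N$ pure plans, and let $k$ be the least positive even integer with $3^k\ge N$. There is an $r_0$, depending only on $n$, $D$ and $N$, such that for every integer $L\ge1$,*
$$r\ge r_0+NDk(L+1)\quad\Longrightarrow\quad v_r^{\mathcal R}-v^\star\le2M\,2^{-L}.$$

The proof is in Appendix A.4. Unlike Theorem 1, this bound depends on the adversary. The threshold $r_0$ comes from the general Positivstellensatz, for which the bound we cite is a tower of exponentials.

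## 6 The Triangle Family

**The games.** For $m\ge1$ and odd $b\ge1$, define the game $G_{m,b}$ as follows. The player has information sets $(i,c)\in[m]\times\{1,2,3\}$, each with actions $\pm1$. The adversary chooses $s\in\{1,2,3\}^m$, and chance then chooses $i\in[m]$ uniformly. The player acts $b$ times at each of the two sets $(i,c)$ with $c\ne s_i$. Her payoff is minus the product of the two majority votes.

This game has $6m$ variables, $2b$ decisions on each path, and $M=1$. For $b=1$ it is a team game in which each member acts at most once. For $b>1$ the player is absentminded.

Let $\xi_{ic}\in[-1,1]$ be the mean action at $(i,c)$. Let $\mu_b(\xi)$ be the expected majority of $b$ independent signs of mean $\xi$. Then
$$u(\xi,s)=-\frac1m\sum_{i}\prod_{c\ne s_i}\mu_b(\xi_{ic}).$$
Among three real numbers, some two have a nonnegative product, so $v^\star\le0$. The strategy $\xi=0$ shows that $v^\star=0$.

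**Theorem 3 (Sharpness).** *There is an absolute constant $c_0>0$ with the following property. Given $n\ge6$ and $D\ge2$, let $m=\lfloor n/6\rfloor$ and let $b$ be the largest odd integer at most $D/2$. In $G_{m,b}$, for every $r\ge1$:*

*(i) every $\mathcal H$-map $\tau$ of degree $r$ has $\max_xu(x,\tau(x))\ge c_0\min\{1,Dn/r\}$;*

*(ii) every polynomial response map $\tau$ of degree $r$ has $\max_xu(x,\tau(x))\ge c_0\min\{1,Dn^2/r^2\}$.*

By (2), part (i) applies to $(C_{d,r})$ at every level. Both parts are proved in Appendix A.5 from the next lemma, which says that a map with little information cannot find the agreeing pairs. Here $\tau(\xi)$ is viewed as a distribution on the adversary's actions.

**Lemma 3.** *Let $0<t\le1$. Suppose that some distribution $Q$ satisfies $\mathrm{KL}(\tau(t\sigma)\,\|\,Q)\le m/32$ for all $\sigma\in\{\pm1\}^{3m}$. Then*
$$\max_\xi u(\xi,\tau(\xi))\ge\min\{1,bt^2\}/96.$$

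*Proof.* Draw $o\in\{1,2,3\}^m$ uniformly, set $\sigma_{ic}=-1$ exactly when $c=o_i$, and draw $s$ from $\tau(t\sigma)$. Let $X=|\{i:s_i=o_i\}|$. The expected payoff is $\mu_b(t)^2(1-2\mathbb EX/m)$.

The law of $(o,s)$ has divergence at most $m/32$ from the product of the uniform law and $Q$. Under that product, $X$ is binomial with parameters $m$ and $1/3$. The Donsker–Varadhan inequality and Hoeffding's lemma give
$$\tfrac12\,\mathbb E(X-m/3)\le m/32+m/32.$$
So $\mathbb EX\le11m/24$, and the expected payoff is at least $\mu_b(t)^2/12$.

Write $b=2l+1$. Then
$$\mu_b'(\xi)=b\binom{2l}{l}4^{-l}(1-\xi^2)^l.$$
We have $\binom{2l}l4^{-l}\ge(2b)^{-1/2}$, and $(1-\xi^2)^l\ge1/2$ when $\xi^2\le1/b$. Since $\mu_b(0)=0$ and $\mu_b$ is increasing, $\mu_b(t)^2\ge\min\{1,bt^2\}/8$. □

**One triangle.** In $G_{1,1}$ the three actions of the adversary pay $-\xi_2\xi_3$, $-\xi_1\xi_3$ and $-\xi_1\xi_2$. Even a denominator does not make the ladder finite on this game.

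**Theorem 4 (Rational maps).** *Let $r\ge1$. Let $p_1,p_2,p_3$ be polynomials of degree at most $r$ that are nonnegative on $[-1,1]^3$ and have positive sum there. Then*
$$\max_{\xi\in[-1,1]^3}\ \frac{-p_1\xi_2\xi_3-p_2\xi_1\xi_3-p_3\xi_1\xi_2}{p_1+p_2+p_3}\ \ge\ \tfrac15e^{-432r}.$$

The proof is in Appendix A.6. Theorems 1–4 together show that, on $G_{1,1}$ and as $r\to\infty$,
$$v_r^{\mathcal H}=\Theta(r^{-1}),\qquad v_r^{\mathcal T}=\Theta(r^{-2}),\qquad v_r^{\mathcal R}=e^{-\Theta(r)}.$$

## 7 Conclusion

For payoffs in $[-1,1]$ and small $\delta$, certifying the behavioral maxmin to accuracy $\delta$ takes degree $\Theta(Dn/\delta)$ in the worst case with Handelman maps. It takes degree $\Theta(n\sqrt{D/\delta})$ with sum-of-squares maps. In both cases the lowest admissible level already achieves the optimal order. With rational maps, the degree on a fixed game is logarithmic in $1/\delta$. We have not determined the sharp dependence on $n$ when the adversary is small, or on $D$ when absentmindedness is excluded.

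## References

Anonymous. Certified behavioral maxmin: Semidefinite certification separates abstraction loss from solver loss in imperfect-recall games. Submission to ICLR, 2027.

F. Bach. Sum-of-squares relaxations for polynomial min-max problems over simple sets. arXiv:2306.14607, 2023.

B. Barak, P. Raghavendra, and D. Steurer. Rounding semidefinite programming hierarchies via global correlation. *FOCS*, 2011.

D. Bertsimas, D. A. Iancu, and P. A. Parrilo. A hierarchy of near-optimal policies for multistage adaptive optimization. *IEEE Trans. Automat. Control*, 56, 2011.

A. Taveira Blomenhofer, S. Gribling, D. Henrion, M. Korda, P. Kumar, V. Magron, L. Slot, L. F. Vargas, and J. Vera. Optimal degree bounds for sum-of-squares representations. arXiv:2610.24638, 2026.

E. de Klerk, M. Laurent, and P. A. Parrilo. A PTAS for the minimization of polynomials of fixed degree over the simplex. *Theoret. Comput. Sci.*, 361, 2006.

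P. Diaconis and D. Freedman. Finite exchangeable sequences. *Ann. Probab.*, 8, 1980.

K. Fang and H. Fawzi. The sum-of-squares hierarchy on the sphere and applications in quantum information theory. *Math. Program.*, 190, 2021.

H. Gimbert, S. Paul, and B. Srivathsan. A bridge between polynomial optimization and games with imperfect recall. *AAMAS*, 2020.

T. Jacobi and A. Prestel. Distinguished representations of strictly positive polynomials. *J. Reine Angew. Math.*, 532, 2001.

D. Koller, N. Megiddo, and B. von Stengel. Efficient computation of equilibria for extensive two-person games. *Games Econ. Behav.*, 14, 1996.

R. Laraki and J. B. Lasserre. Semidefinite programming for min–max problems and games. *Math. Program.*, 131, 2012.

H. Lombardi, D. Perrucci, and M.-F. Roy. An elementary recursive bound for effective Positivstellensatz and Hilbert's 17th problem. *Mem. Amer. Math. Soc.*, 263(1277), 2020.

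D. J. Newman. Rational approximation to $|x|$. *Michigan Math. J.*, 11, 1964.

L. Slot. Sum-of-squares hierarchies for polynomial optimization and the Christoffel–Darboux kernel. *SIAM J. Optim.*, 32, 2022.

G. Szegő. *Orthogonal Polynomials*. AMS, 4th edition, 1975.

J. A. Zeiss, G. Koßmann, R. Schwonnek, and M. Plávala. Finite de Finetti for convex bodies and polynomial optimization. arXiv:2601.15184, 2026.

Y. Zhao and T. Gan. Sharp degree bounds for Putinar certificates in terms of the positivity margin via analytic sums of squares. arXiv:2610.26976, 2026.

R. Zheng, R. Sim, and A. Varvitsiotis. Solving imperfect-recall games via sum-of-squares optimization. arXiv:2602.21722, 2026.

## A Proofs

### A.1 Proof of Lemma 1(i)

Fix $j$, put $k=k_j=tn_j$, and suppress $j$ from the variables. The outcomes are the count vectors $\beta$ with $|\beta|=k$, and
$$\kappa_\beta=\binom k\beta x^\beta,\qquad z_{\beta,a}=\frac{\beta_a+1}{k+n_j}.$$

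*Property (P1).* Probability vectors $w,z$ with $z>0$ satisfy
$$\|\sqrt w-\sqrt z\|_2^2\le\sum_a\frac{(w_a-z_a)^2}{z_a}=\sum_a\frac{w_a^2}{z_a}-1.$$
After outcome $\beta$, use the center $\sqrt{\beta/k}$ in the definition of $\Phi_j$. This gives $\mathbb E\Phi_j(\ell_\beta)\le\ell(F)-1$, where
$$F=\sum_a\Big(\sum_\beta\kappa_\beta\frac{\beta_a^2}{k^2}\Big)\Big(\sum_\gamma\kappa_\gamma\frac{k+n_j}{\gamma_a+1}\Big)=\frac{k+n_j}{k+1}\sum_a\frac{1+(k-1)x_a}{k}\big(1-(1-x_a)^{k+1}\big).$$
The second equality uses the binomial expectations of $\beta_a^2$ and $1/(\gamma_a+1)$. The subtracted terms lie in $\mathcal H_{k+2}\subseteq\mathcal H_{2k}$. Therefore
$$\ell(F)-1\le\frac{(k+n_j)(k+n_j-1)}{(k+1)k}-1\le(1+1/t)^2-1\le3/t.$$

*Property (P2).* For $|\alpha|\le D\le k$ we have
$$x^\alpha=\sum_\beta\kappa_\beta\,\frac{\beta^{\underline\alpha}}{k^{\underline{|\alpha|}}},$$
where underlined exponents denote falling factorials. So $\ell(P_{x,y})$ is the average, over the outcomes $(\beta_j)$, of the leaf distribution $P^{\rm urn}$ in which the player draws her actions at $j$ without replacement from the urn $\beta_j$.

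Let $\alpha\le\beta$. Among the numbers $i/(\beta_a+1)$ with $1\le i\le\alpha_a$, at most $\lambda(k+n_j)$ are at most $\lambda$, for any $\lambda\ge0$. The $l$-th smallest is thus at least $l/(k+n_j)$, and
$$\beta^{\underline\alpha}=\prod_a(\beta_a+1)^{\alpha_a}\prod_{a}\prod_{i=1}^{\alpha_a}\Big(1-\frac i{\beta_a+1}\Big)\le z_\beta^\alpha\prod_{l=1}^{|\alpha|}(k+n_j-l).$$
For $l\le D\le t$,
$$\frac{k+1-l}{k+n_j-l}=1-\frac{n_j-1}{k+n_j-l}\ge1-\frac1t.$$
Hence $z_\beta^\alpha\ge(1-1/t)^{|\alpha|}\beta^{\underline\alpha}/k^{\underline{|\alpha|}}$. This is trivial when $\alpha\not\le\beta$.

Multiplying over information sets gives $P_{z,y}\ge(1-D/t)P^{\rm urn}$ at every leaf. The two distributions are therefore within $2D/t\le8D\eta$ in $\ell_1$. □

### A.2 Proof of Lemma 1(ii)

*Lifting to spheres.* Write $x_{ja}=|\omega_{ja}|^2$, where $\omega_j$ is a unit vector in $\mathbb C^{n_j}=\mathbb R^{2n_j}$. For a real polynomial $p(\omega)$, let $p^\flat(x)$ be its average over independent phase rotations of the $n$ complex coordinates. This is a polynomial in $x$ of degree at most $\deg p/2$.

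Group the terms of $p$ by their phase character:
$$p=\sum_{\gamma\in\mathbb Z^n}\omega^{\gamma^+}\bar\omega^{\gamma^-}q_\gamma(x),\qquad\|\gamma\|_1+2\deg q_\gamma\le\deg p.$$
Then $(p^2)^\flat=\sum_\gamma x^{\gamma^++\gamma^-}|q_\gamma|^2\in\mathcal T_{\deg p}$. A state $\ell$ of degree $k$ therefore extends to $\tilde\ell(p)=\ell(p^\flat)$ on polynomials of degree at most $2k$. The extension depends only on the values of $p$ on the product of spheres, and it is nonnegative on squares of polynomials of degree at most $k$.

*The kernel.* Fix $j$ and put $\mu=n_j-1$ and $b=tn_j$. For $\zeta$ uniform on the sphere, the real inner product $s=\langle\omega_j,\zeta\rangle$ has density proportional to $(1-s^2)^{\mu-1/2}$. Its orthonormal polynomials satisfy $sp_i=a_{i+1}p_{i+1}+a_ip_{i-1}$, with $a_i>0$ and
$$4a_i^2=1-\frac{\mu(\mu-1)}{(i+\mu)(i+\mu-1)}$$
(Szegő, 1975, §4.7). In particular $2a_i\ge4a_i^2\ge1-\mu^2/i^2$.

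Let $q=\sum_{i=b}^{2b}c_ip_i$, where $c$ is the unit vector with $c_i$ proportional to $\sin\frac{\pi(i-b+1)}{b+2}$. Set $\tilde\kappa_\zeta(\omega_j)=q(\langle\omega_j,\zeta\rangle)^2$, which is a probability density in $\zeta$. Under this density, the angle $\theta_j$ between $\omega_j$ and $\zeta$ has a law independent of $\omega_j$, and
$$\lambda:=\mathbb E\cos\theta_j=\sum_{i=b}^{2b-1}2a_{i+1}c_ic_{i+1}\ge\Big(1-\frac{\mu^2}{b^2}\Big)\cos\frac\pi{b+2}\ge1-\frac{\mu^2+\pi^2/2}{b^2}\ge1-\frac3{2t^2}.$$
The last step uses $n_j\ge2$. Since $\theta^2\le\frac{\pi^2}2(1-\cos\theta)$ on $[0,\pi]$, we get $\mathbb E\theta_j^2\le15/(2t^2)=\eta/2$.

The probe is $\kappa_\zeta=\tilde\kappa_\zeta^\flat\in\mathcal T_{2tn_j}$, with estimate $z_\zeta=(|\zeta_a|^2)_a$. For bounded $F$, the integral $\int\tilde\kappa_\zeta F(z_\zeta)\,d\zeta$ is invariant under phase rotations of $\omega_j$. It therefore equals $\int\kappa_\zeta F(z_\zeta)\,d\zeta$. So we may replace $\kappa$ by $\tilde\kappa$ when integrating functions of the estimates, one probe at a time.

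*Property (P1).* After outcome $\zeta$, use the center $\sqrt{z_\zeta}$. We have $\|\sqrt{z_\zeta}-\sqrt{z_{\zeta'}}\|_2\le\|\zeta-\zeta'\|_2$ and $\tilde\ell(\tilde\kappa_\zeta\tilde\kappa_{\zeta'})\ge0$. Also $\int\tilde\kappa_\zeta\,\zeta\,d\zeta=\lambda\omega_j$. Hence
$$\mathbb E\Phi_j(\ell_\zeta)\le\tilde\ell\Big(\iint\tilde\kappa_\zeta\tilde\kappa_{\zeta'}\|\zeta-\zeta'\|_2^2\,d\zeta\,d\zeta'\Big)=2-2\lambda^2\le6/t^2\le\eta.$$

*Property (P2): rotations.* Let $B_j$ be multiplication by $\sqrt{-1}$, conjugated by a Haar-random orthogonal matrix of size $2n_j$. Then $B_j^\top=-B_j$ and $B_j^2=-I$. The vector $B_j\omega_j$ is uniform on the unit sphere of $\omega_j^\perp$, and $-B_j$ has the same law as $B_j$. Take all the $\theta_j$ and $B_j$ independent, and define
$$\omega_j(s)=e^{s\theta_jB_j}\omega_j,\qquad s\in[-1,1].$$
Both $\omega_j(1)$ and $\omega_j(-1)$ have density $\tilde\kappa_\zeta(\omega_j)$.

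Fix $(\theta,B)$. Split each action of the player into two copies, one for each real coordinate. For a node $h$ of the split tree, let $\psi_h(s)$ be the product of the real coordinates of $\omega(s)$ chosen along its path, times the square root of the chance and adversary probabilities on that path.

The numbers $Q_s(h)=\tilde\ell(\psi_h(s)^2)$ are nonnegative, and they add correctly over children. They thus define a distribution on paths. Put $\bar Q_s=(Q_s+Q_{-s})/2$. After the copies are merged, $Q_0$ becomes $\ell(P_{x,y})$, and $\mathbb E_{\theta,B}\bar Q_1$ becomes $\mathbb E_{\nu_\ell}P_{z,y}$.

*Property (P2): a stopped tree.* Let $\Theta(h)$ be the sum of $\theta_j^2$ over the player's decisions before $h$. Stop each path just before the first decision that would make $\Theta$ exceed $1/4$. For now, let $h$ range over the terminal nodes of this stopped tree.

Let $\psi_h^{(i)}$ be $\psi_h$ with its $i$-th player factor differentiated in $s$. Since $\omega_j''=-\theta_j^2\omega_j$,
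$$(\psi_h^2)''=4(\psi_h')^2-2\sum_i(\psi_h^{(i)})^2-2\Theta(h)\psi_h^2.\tag{5}$$
Now group terms by the player's node $g$ at which the differentiated decision is taken. Using $\|\omega_j'\|_2^2=\theta_j^2$ and $\|\omega_j\|_2^2=1$ gives
$$\sum_h\sum_i(\psi_h^{(i)})^2=\sum_g\theta_{j(g)}^2\psi_g^2=\sum_h\Theta(h)\psi_h^2.$$
Apply $\tilde\ell$ to (5). The negative part of $Q_s''$ has mass at most $4\mathbb E_{Q_s}\Theta$, and the entries of $Q_s''$ sum to zero. So $\|Q_s''\|_1\le8\mathbb E_{Q_s}\Theta$.

Let $\delta=\max_{0\le s\le1}\|\bar Q_s-Q_0\|_1$. We have $\bar Q_0'=0$ and $0\le\Theta\le1/4$, so Taylor's formula gives
$$\delta\le4\max_s\mathbb E_{\bar Q_s}\Theta\le4\mathbb E_{Q_0}\Theta+\delta/2.$$
Thus $\delta\le8\mathbb E_{Q_0}\Theta$.

Return to the full tree, and let $\Theta^{\rm full}$ be the value of $\Theta$ at its leaves. Restoring the subtrees increases $\|\bar Q_1-Q_0\|_1$ by at most twice the $Q_0$-probability of stopping. By Markov's inequality, that probability is at most $4\mathbb E_{Q_0}\Theta^{\rm full}$. On the full tree, therefore,
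$$\|\bar Q_1-Q_0\|_1\le16\,\mathbb E_{Q_0}\Theta^{\rm full}.$$
The distribution $Q_0$ does not depend on $(\theta,B)$. Averaging over $(\theta,B)$ bounds the distance in (P2) by $16D\max_j\mathbb E\theta_j^2\le8D\eta$. □

### A.3 Proof of Lemma 2

Write $c=\bar z$ and $P=P_{c,y}$. Almost surely $z$ vanishes wherever $c$ does. Fix such a $z$. On a path drawn from $P$, let $(j_i,a_i)$ be the player's $i$-th decision, and put
$$\rho_i=\sqrt{z_{j_ia_i}/c_{j_ia_i}}-1,\qquad h_i=\|\sqrt{z_{j_i}}-\sqrt{c_{j_i}}\|_2^2.$$
Set both to zero if the path has fewer than $i$ decisions. Given the path up to this decision, $\rho_i$ has mean $-h_i/2$ and second moment $h_i$. Define
$$L=\prod_i(1+\rho_i)^2,\quad S=\sum_i(2\rho_i+\rho_i^2),\quad G=\sum_i\rho_i^2,\quad W=\sum_i(\rho_i+h_i/2).$$
Then $L=P_{z,y}/P$ and $S\le2W+G$. Martingale orthogonality gives
$$\mathbb E_PW^2\le\mathbb E_P\sum_ih_i=\mathbb E_PG.$$

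We claim that
$$1+S-L\le9G+W^2.\tag{6}$$
If $G\le1/4$, then every $\rho_i\ge-1/2$, so $\log(1+\rho_i)\ge\rho_i-\rho_i^2$. Hence $L\ge1+\log L\ge1+S-3G$. If $G>1/4$, then
$$1+S-L\le1+2W+G\le2+W^2+G\le9G+W^2.$$
This proves (6).

At each leaf, $S=\sum_i(z_{j_ia_i}/c_{j_ia_i}-1)$ has mean zero over $z$. Averaging (6) over $z$ therefore yields
$$\|\mathbb E_zP_{z,y}-P\|_1=2\,\mathbb E_P(1-\mathbb E_zL)_+\le20\,\mathbb E_P\sum_i\mathbb E_zh_i\le20D\max_j\mathbb E\|\sqrt{z_j}-\sqrt{c_j}\|_2^2.$$
Finally, $\sqrt{c_{ja}}\ge\mathbb E\sqrt{z_{ja}}$ gives
$$\mathbb E\|\sqrt{z_j}-\sqrt{c_j}\|_2^2\le2-2\|\mathbb E\sqrt{z_j}\|_2^2\le2\Phi.\qquad\square$$

### A.4 Proof of Theorem 2

We use two published facts.

- If real polynomials $g_1,\dots,g_l$ are nowhere simultaneously nonnegative, then $-1=\sum_{I\subseteq[l]}\sigma_I\prod_{i\in I}g_i$ for some sums of squares $\sigma_I$. Their degrees are bounded in terms of $l$, the degrees of the $g_i$, and the number of variables (Lombardi et al., 2020).
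- For even $w$, a univariate polynomial $F(a)$ of degree at most $w$ that is nonnegative on an interval $[\epsilon,1]$ equals $\sigma_0+(a-\epsilon)(1-a)\sigma_1$. Here $\sigma_0$ and $\sigma_1$ are sums of squares of degrees at most $w$ and $w-2$ (Markov–Lukács; Szegő, 1975, §1.21).

Let $y^1,\dots,y^N$ be the pure plans. Fix $v'>v^\star$ and put $a_i=(u(\cdot,y^i)-v')/(2M)$. By (1), $1-a_i\in\mathcal H_D$. No point of $\Delta$ makes all the $a_i$ nonnegative. Eliminating one coordinate from each simplex and applying the first fact gives
$$-1=\sum_{I\subseteq[N]}t_I\prod_{i\in I}a_i,\qquad t_I\in\mathcal T_{r_0},\tag{7}$$
with $r_0=r_0(n,D,N)$ independent of $v'$.

Let $\epsilon=2^{-L}$ and
$$W(a)=\prod_{l=0}^L(2^{-l}+a)^k.$$
This is a square, of degree $w=k(L+1)$. For $a\in[\epsilon,1]$, all the ratios $|2^{-l}-a|/(2^{-l}+a)$ are at most $1$, and one is at most $1/3$. So $F(a)=W(a)/N-W(-a)$ is nonnegative on $[\epsilon,1]$. Write $\mathcal T=\bigcup_l\mathcal T_l$. By the second fact, each $F(a_i)$ lies in
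$$\mathcal Q=\mathcal T+\sum_i(a_i-\epsilon)\mathcal T.$$

For $U\subseteq I$, let $I_U=\{i\in I:i<\min U\}$, with $I_\emptyset=I$. Removing the least element from each odd subset of $I$ gives the identity
$$\prod_{i\in I}(1-\delta_i)=\sum_{U\subseteq I,\ |U|\text{ even}}\ \Big(\prod_{i\in U}\delta_i\Big)\Big[1-\frac{|I_U|}N+\sum_{i\in I_U}\Big(\frac1N-\delta_i\Big)\Big].$$
Substitute $\delta_i=W(-a_i)/W(a_i)$ and multiply by $\prod_{i\in I}W(a_i)$. Each term on the right becomes a nonnegative constant times a product of squares and at most one factor $F(a_i)$.

Write $W(a)-W(-a)=aV(a)$. We have shown that $\prod_{i\in I}a_iV(a_i)\in\mathcal Q$. The polynomial $V$ is even, with nonnegative coefficients and positive constant term. So each $V(a_i)$, and hence $\prod_{i=1}^NV(a_i)$, is a positive constant plus a sum of squares. Multiplying (7) by this product and rearranging gives $-1\in\mathcal Q$, with all terms of degree at most $r_0+NDw\le r$.

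Explicitly, with $v=v'+2M\epsilon$,
$$-1=t_0+\sum_ip^{(i)}\big(u(\cdot,y^i)-v\big),\qquad t_0,\ p^{(i)}\in\mathcal T_r.$$
Then $p=\sum_ip^{(i)}y^i$ satisfies (4). Let $v'$ decrease to $v^\star$. □

### A.5 Proof of Theorem 3

We have $m\ge n/12$ and $b\ge D/6$. By Lemma 3, it suffices to verify its hypothesis with $t^2$ of order $\min\{1,m/r\}$ in part (i), and with $t$ of order $\min\{1,m/r\}$ in part (ii).

*Part (i).* Write $\tau_s=\sum_{|\beta|\le r}\theta_{s\beta}x^\beta$ with $\theta\ge0$. For every $\xi\in[-1,1]^{3m}$, the numbers $R_\xi(s,\beta)=\theta_{s\beta}x^\beta$ form a probability distribution. Each coordinate of $x$ has the form $(1\pm\xi_{ic})/2$.

For $|a|\le t\le1/4$ we have $(1+a)^2\le(1+2t^2)(1+2a)$. So for $\|\xi\|_\infty\le t$,
$$R_\xi^2/R_0\le(1+2t^2)^rR_{2\xi}$$
on the support of $R_0$, which contains that of $R_\xi$. By data processing and Jensen's inequality,
$$\mathrm{KL}(\tau(\xi)\,\|\,\tau(0))\le\mathrm{KL}(R_\xi\,\|\,R_0)\le\log\sum R_\xi^2/R_0\le2rt^2.$$
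Take $t^2=\min\{1/16,\ m/(64r)\}$ and $Q=\tau(0)$.

*Part (ii).* Put $p=3m$, $\gamma=1/20$, $\alpha=\min\{1,\gamma^5p/r\}$ and $t=\sin\alpha\ge\alpha/2$. The functions
$$T_s(\phi)=\tau_s(\sin\phi_1,\dots,\sin\phi_p)$$
are nonnegative on $\mathbb R^p$ and sum to one. They are trigonometric polynomials whose frequencies have $\ell_1$ norm at most $r$. Let
$$Z=\sum_s\max_{\sigma\in\{\pm1\}^p}T_s(\alpha\sigma).$$
The distribution $Q(s)=\max_\sigma T_s(\alpha\sigma)/Z$ satisfies $\mathrm{KL}(\tau(t\sigma)\,\|\,Q)\le\log Z$. It remains to show that $\log Z\le m/32$.

We use a kernel of de la Vallée Poussin type. Let $R=r/\gamma^2$. Let $f$ and $g$ be the inverse Fourier transforms of the indicators of the $\ell_1$ balls of radii $R$ and $R+r$ in $\mathbb R^p$. Both are real and square integrable. Plancherel's theorem gives
$$\|g\|_2=(1+\gamma^2)^{p/2}\|f\|_2,\qquad\int f(y)g(y)e^{\mathrm i\,k\cdot y}\,dy=\|f\|_2^2\quad\text{for }\|k\|_1\le r.$$
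Therefore
$$T_s(\phi)=\|f\|_2^{-2}\int T_s(y)f(y-\phi)g(y-\phi)\,dy.$$
For $h\in\{f,g\}$, let $h^*(y)=\max_\sigma|h(y-\alpha\sigma)|$. Since $T_s\ge0$ and $\sum_sT_s=1$,
$$Z\le\|f^*\|_2\,\|g^*\|_2/\|f\|_2^2.\tag{8}$$

Expand $h(y-\alpha\sigma)=\sum_{I\subseteq[p]}h_I(y)\prod_{i\in I}\sigma_i$. The function $h_I$ is obtained from $h$ by a Fourier multiplier of modulus
$$\prod_{i\in I}|\sin\alpha k_i|\prod_{i\notin I}|\cos\alpha k_i|.$$
By Cauchy–Schwarz, $(h^*)^2\le(1+\gamma^2)^p\sum_I\gamma^{-2|I|}|h_I|^2$. Plancherel's theorem and the inequality $1+a^2\le e^{|a|}$ now give
$$\frac{\|h^*\|_2^2}{\|h\|_2^2}\le(1+\gamma^2)^p\sup_{\|k\|_1\le R+r}\prod_i\Big(1+\frac{\alpha^2k_i^2}{\gamma^2}\Big)\le\exp\Big(\gamma^2p+\frac{\alpha(R+r)}\gamma\Big)\le e^{3\gamma^2p}.$$
The last step uses $R+r\le2r/\gamma^2$. By (8),
$$\log Z\le\tfrac72\gamma^2p=\tfrac{21}{800}m<m/32.\qquad\square$$

### A.6 Proof of Theorem 4

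We find a scale at which each $p_c$ is dominated by one monomial, so that it barely depends on the signs of $\xi$.

For each nonzero $p_c=\sum_\beta p_{c\beta}\xi^\beta$, define
$$\varphi_c(\lambda)=\max_{\beta:\,p_{c\beta}\ne0}\big(\log|p_{c\beta}|+\beta\cdot\lambda\big),\qquad\lambda\in\mathbb R^3.$$
This function is convex, with coordinate slopes in $[0,r]$. Let $w=12$ and $L=18r$, and consider the grid $\{-w,-2w,\dots,-Lw\}^3$. The second differences
$$\varphi_c(\lambda+we_i)+\varphi_c(\lambda-we_i)-2\varphi_c(\lambda)$$
are nonnegative. Along a grid line in direction $i$, they telescope to at most $wr$. There are at most nine pairs $(c,i)$, so at some grid point $\lambda$ all the second differences are at most $9wr/L=w/2$. Fix this point.

Let $\beta$ attain $\varphi_c(\lambda)$, and let $\beta'$ be another exponent of $p_c$, with $\|\beta'-\beta\|_\infty=l\ge1$. Choose a coordinate $i$ that attains this distance. At the two neighbors $\lambda\pm we_i$, bound $\varphi_c$ from below using $\beta'$ on one side and $\beta$ on the other. This gives
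$$\log|p_{c\beta'}|+\beta'\cdot\lambda-\varphi_c(\lambda)\le w/2-wl\le-6l.$$
There are at most $26l^2$ exponents at distance $l$, and $\sum_{l\ge1}26l^2e^{-6l}<0.1$. Put $m_c=e^{\varphi_c(\lambda)}$, or $m_c=0$ if $p_c=0$. Since $p_c\ge0$, at all eight points $\xi=(\pm e^{\lambda_1},\pm e^{\lambda_2},\pm e^{\lambda_3})$ we have
$$0.9\,m_c\le p_c(\xi)\le1.1\,m_c.$$

Let $a_c=m_c\prod_{i\ne c}e^{\lambda_i}$, and relabel so that $a_1\le a_2\le a_3$. Then $a_3>0$. Take $\xi_1<0<\xi_2,\xi_3$. The numerator in the theorem is at least
$$-1.1a_1+0.9(a_2+a_3)\ge0.7a_3.$$
The denominator is at most $3.3\,a_3e^{2Lw}$. Their ratio is at least $\frac15e^{-432r}$. □
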